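# THE APPROXIMATE LOGICAL EXPRESSIVENESS OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logical characterizations of graph neural networks (GNNs) require a network to be right on every node of every graph. We ask how far they extend to networks that misclassify some nodes, counting errors in the worst case over finite undirected colored graphs. Without readouts, the characterization by graded modal logic is stable: every first order (FO) classifier has a graded modal approximation whose error rate is at most twice that of any network, and the factor 2 is optimal. The same holds for mean and max readouts if the logic is given a global existential quantifier. With sum readouts, no such result is possible. We construct an FO classifier on which a simple ReLU network misclassifies at most *one* node per graph. Yet every FO classifier captured exactly by a network with readouts differs from it on a positive fraction of the nodes of arbitrarily large graphs. In a second example the network makes at most $\sqrt n$ errors on $n$ nodes, and this fraction is asymptotically at least one half. Moreover, each additional error allowed per graph strictly enlarges the class of FO classifiers within reach.

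## 1 INTRODUCTION

*Graph neural networks* (*GNNs*) classify the nodes of a graph by repeatedly exchanging vectors along its edges. Barceló et al. (2020) compared them with *logical classifiers*, that is, formulas of first order logic (FO) with one free variable. They proved that the logical classifiers captured by purely local networks, called *AC-GNNs*, are precisely those of graded modal logic. They also showed that networks with global readouts, called *ACR-GNNs*, capture all of $\mathrm{FOC}_2$, the two-variable logic with counting. ACR-GNNs are now known to capture further logical classifiers (Hauke & Wałęga, 2025), even when they use only sums and ReLU (Funk & Kojelis, 2026).

In these results a single misclassified node disqualifies a network. Barceló et al. nevertheless read their first theorem as a limit on what AC-GNNs can learn with high accuracy, and their experiments measure the proportion of correctly classified nodes. That reading needs a stronger theorem. If a network agrees with a logical classifier on 99% of the nodes of every graph, is the classifier close to a logical classifier that some network captures exactly?

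The answer depends on the readout. We prove the following.

- For AC-GNNs the answer is yes. Each logical classifier has a graded modal approximation whose worst-case error rate is at most twice that of any AC-GNN. The factor 2 cannot be lowered, even for $\mathrm{FOC}_2$ classifiers. Both statements extend to mean and max readouts, with a global existential quantifier added to the logic.

- For sum readouts the answer is no. There is a logical classifier on which a simple ACR-GNN errs on at most $\sqrt n$ nodes of every $n$-node graph, while every exactly captured logical classifier is, in the worst case, no better than a coin toss. One error per graph already gives a positive gap in error rate, and the number of errors allowed induces a strict hierarchy.

The second result applies to every set of FO formulas that ACR-GNNs capture. Hence even a complete description of those formulas would miss logical classifiers that the networks compute with accuracy tending to 100%.

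## 2 GRAPH NEURAL NETWORKS

We use the model of Barceló et al. (2020). Graphs are finite, nonempty, simple and undirected. Each node $v$ has one color from a fixed finite set, given as a one-hot vector $\boldsymbol x_v^{(0)}$. An *ACR-GNN* with $L$ layers computes, for $i=1,\dots,L$,

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\big(\{\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N_G(v)\}\!\}\big),\ \mathrm{READ}^{(i)}\big(\{\!\{\boldsymbol x_u^{(i-1)}\mid u\in G\}\!\}\big)\Big),$$

where $\mathcal N_G(v)$ is the set of neighbors of $v$. It then labels $v$ by a Boolean function of $\boldsymbol x_v^{(L)}$. An *AC-GNN* omits the third argument, the *readout*.

A network is *simple* if aggregations and readouts are sums and each $\mathrm{COM}^{(i)}$ is an affine map followed by an activation function. It is *homogeneous* if all its layers are equal. The networks we construct are simple, and use $\mathrm{relu}(x)=\max(0,x)$ or its truncation $\min(1,\mathrm{relu}(x))$. Statements about all AC-GNNs or all ACR-GNNs allow arbitrary functions.

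## 3 COMPARING GNNS AND LOGIC UP TO ERRORS

### 3.1 Logical classifiers

*Graded modal logic* is generated from the color predicates by Boolean connectives and the construct $\exists^{\ge N}y\,(E(x,y)\wedge\varphi(y))$. The logic $\mathrm{FOC}_2$ allows unguarded counting quantifiers, but only two variables. We regard both as fragments of FO. A network *captures* a classifier if the two agree on all nodes of all graphs.

**Theorem 3.1 (Barceló et al., 2020).** *AC-GNNs capture exactly those logical classifiers that are definable in graded modal logic. Simple ACR-GNNs capture all $\mathrm{FOC}_2$ classifiers.*

### 3.2 Counting errors

Let $\alpha$ and $\beta$ be classifiers, each given by a formula or a network.

**Definition 3.2.** *We write $\mathrm{err}_n(\alpha,\beta)$ for the largest number of nodes on which $\alpha$ and $\beta$ disagree in a graph with $n$ nodes. Their* error rate *is*

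$$\mathrm{err}(\alpha,\beta)=\limsup_{n\to\infty}\ \mathrm{err}_n(\alpha,\beta)/n.$$

Both quantities satisfy the triangle inequality. Error rate zero is weaker than capture. For example, no AC-GNN captures "$x$ is the only red node", but the network that rejects everything errs on at most one node per graph.

## 4 THE APPROXIMATE POWER OF AC-GNNS

An AC-GNN can compare unbounded counts, which graded modal logic cannot do. By Theorem 3.1 this ability does not help it to capture logical classifiers. Our first result limits how much it helps in approximating them.

**Theorem 4.1.** *For every logical classifier $\varphi$ there is a graded modal formula $\psi$ such that each AC-GNN $\mathcal A$ disagrees with $\psi$ on at most a fraction $\mathrm{err}(\mathcal A,\varphi)$ of the nodes of any graph. Consequently,*

$$\mathrm{err}(\psi,\varphi)\le 2\,\mathrm{err}(\mathcal A,\varphi).$$

The formula $\psi$ does not depend on the network. In particular, all AC-GNNs that make $o(n)$ errors on $\varphi$ capture the same graded modal formula. This includes the upper bound for AC-GNNs in Theorem 3.1.

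For the proof, we replace a graph by a large cover without short cycles and add a fixed graph that settles the global conditions in $\varphi$. On the cover, $\varphi$ becomes a graded modal formula, and the frequencies of the network's outputs are unchanged. All proofs are in the Appendix.

The factor 2 comes from the triangle inequality, and it cannot be avoided.

**Theorem 4.2.** *Let $\varepsilon=1/(2k)$ for an integer $k\ge1$. There are an $\mathrm{FOC}_2$ classifier $\varphi$ and a simple homogeneous AC-GNN $\mathcal A$ with $\mathrm{err}_n(\mathcal A,\varphi)\le\varepsilon n$ for all $n$, such that $\mathrm{err}(\psi,\varphi)\ge2\varepsilon$ for every graded modal formula $\psi$.*

In the example, the label of a set of nodes depends on a global condition that no AC-GNN can see. The network hedges by comparing degrees, so that it accepts exactly half of the set whenever the condition holds. A graded modal formula can be forced to treat the whole set alike.

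## 5 THE APPROXIMATE POWER OF READOUTS

### 5.1 Mean and max readouts

A readout is *scale-invariant* if its value is unchanged when all multiplicities in its input are multiplied by the same positive integer. Mean and max are scale-invariant, and sum is not. A *global graded modal formula* is a Boolean combination of graded modal formulas and sentences $\exists y\,\chi(y)$ with $\chi$ graded modal.

**Theorem 5.1.** *Theorem 4.1 holds for ACR-GNNs with scale-invariant readouts, with $\psi$ a global graded modal formula. The factor 2 remains optimal.*

### 5.2 Sum readouts and a single error

One might expect a similar theorem for all ACR-GNNs, with $\mathrm{FOC}_2$ or some larger class of captured formulas in place of graded modal logic. The case $k=1$ of the next theorem rules this out for every such class and every constant factor.

**Theorem 5.2.** *For each $k\ge1$ there are a logical classifier $\varphi$ and a simple ACR-GNN $\mathcal A$ such that:*

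1. *$\mathrm{err}_n(\mathcal A,\varphi)\le k$ for all $n$;*
2. *if $\psi$ is a logical classifier and $\mathcal B$ is an ACR-GNN with $\mathrm{err}_n(\mathcal B,\psi)\le k-1$ for all $n$, then $\mathrm{err}(\psi,\varphi)>0$.*

The construction resembles a row of dominoes. The graph has levels, each consisting of pairs of nodes. A level may carry a certificate, visible to FO, that the two members of each pair have different numbers of neighbors on the level below. A network can use that difference to split the level in two, and the split lets it check the certificate of the next level. Thus, in a run of certified levels, only the lowest certificate can escape the network.

In our example the lowest certificate does escape it, and can be destroyed without changing any feature vector. The degrees that it certified can then be equalized without a given FO formula noticing, which exposes the next certificate. After repeating this for all levels, $\varphi$ has changed on linearly many designated nodes, whereas an exactly captured formula has changed on none of them.

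### 5.3 Comparing numbers of errors

In Theorem 5.2 the lower bound on $\mathrm{err}(\psi,\varphi)$ depends on the quantifier rank of $\psi$. If we allow more errors, while keeping error rate zero, it becomes one half.

**Theorem 5.3.** *There are a logical classifier $\varphi$ and a simple ACR-GNN $\mathcal A$ such that:*

1. *$\mathrm{err}_n(\mathcal A,\varphi)\le\sqrt n$ for all $n$;*
2. *if $\psi$ is a logical classifier and $\mathcal B$ is an ACR-GNN with $\mathrm{err}_n(\mathcal B,\psi)=o(\sqrt n)$, then $\mathrm{err}(\psi,\varphi)\ge1/2$.*

For constant error rates we obtain a trade-off.

**Theorem 5.4.** *Let $\varepsilon=1/(2m)$ for an integer $m\ge1$. There are a logical classifier $\varphi$ and a simple ACR-GNN $\mathcal A$ with $\mathrm{err}_n(\mathcal A,\varphi)\le\varepsilon n$ for all $n$, such that every logical classifier $\psi$ and every ACR-GNN $\mathcal B$ satisfy*

$$\mathrm{err}(\psi,\varphi)\ \ge\ \frac12\Big(1-\frac{\mathrm{err}(\mathcal B,\psi)}{\varepsilon}\Big).$$

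Taking $\psi=\varphi$ shows that no ACR-GNN has a lower error rate on $\varphi$ than $\mathcal A$.

## 6 FINAL REMARKS

The closest work on sum readouts is that of Hauke & Wałęga (2025) and Funk & Kojelis (2026). They separate the exactly captured logical classifiers from $\mathrm{FOC}_2$. We separate the almost captured ones from all the exactly captured ones. We borrow from the first paper the idea that a network can recognize an order through degrees, and from the second the idea of doing so by counting walks.

Theorems 4.1 and 5.1 use the combination of Gaifman locality and locally acyclic covers developed by Otto (2004). That message passing cannot distinguish a graph from its covers goes back to Angluin (1980). The exact counterpart of Theorem 4.1 rests on Otto (2019), and that of Theorem 5.1 is due to Ahvonen et al. (2026), for networks with global attention on directed graphs. Wild et al. (2018) study a different kind of approximation, in which fuzzy truth values are approximated at every node. Kuusisto & Lutz (2026) survey the exact results.

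Our bounds concern the worst case over graphs, and do not address training or particular data distributions. We leave open whether one classifier can combine the single error of Theorem 5.2 with the rate $1/2$ of Theorem 5.3, and whether Theorem 4.1 extends to monadic second order logic.

# APPENDIX

We use the Ehrenfeucht–Fraïssé theorem: if Duplicator wins the $q$-round game on two graphs with distinguished nodes, then these nodes satisfy the same FO formulas of quantifier rank at most $q$.

## A PROOF OF THEOREM 4.1

A formula $\chi(x)$ is *$r$-local* if its quantifiers are restricted to the ball of radius $r$ around $x$. A *basic local sentence* states that there are $s$ nodes, at pairwise distance greater than $2r$, that satisfy a given $r$-local formula.

**Theorem A.1 (Gaifman, 1982).** *Every FO formula $\varphi(x)$ is equivalent to a Boolean combination of local formulas $\chi(x)$ and basic local sentences.*

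Call a graph *$r$-acyclic* if it has no cycle of length at most $2r+1$.

**Lemma A.2.** *On $r$-acyclic graphs, every local formula $\chi(x)$ of radius at most $r$ is equivalent to a graded modal formula $\chi'(x)$.*

*Proof.* Let $q\ge1$ bound the rank of $\chi$. Let $\tau_0(v)$ be the color of $v$. Let $\tau_{j+1}(v)$ consist of $\tau_j(v)$ and the number of neighbors of $v$ with each value of $\tau_j$, capped at $q+1$. Each $\tau_j$ has finitely many values, all definable in graded modal logic. It suffices to show that $\tau_r(v)$ determines $\chi(v)$.

Define the *shape* of a rooted colored tree recursively, as its root color together with the number of child subtrees of each shape, capped at $q$. Trees of equal shape agree at their roots on formulas of rank $q$. Indeed, Duplicator can maintain an isomorphism between the unions of the paths from the root to the played nodes, matching only nodes whose subtrees have equal shape. This is possible because each round uses at most one new child of any node.

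For an edge $\{p,u\}$, let $T_j(p,u)$ be the tree of non-backtracking walks from $u$ that have length at most $j$ and whose first step is not to $p$. We claim that its shape is determined by $\tau_j(p)$ and $\tau_j(u)$. This is clear for $j=0$. For $j>0$, the child subtrees are the $T_{j-1}(u,w)$ for neighbors $w\ne p$ of $u$. The number of such $w$ with each value of $\tau_{j-1}$, capped at $q$, is determined by $\tau_j(u)$ and $\tau_{j-1}(p)$. The claim follows by induction.

In an $r$-acyclic graph, the ball of radius $r\ge1$ around $v$ is a tree with child subtrees $T_{r-1}(v,u)$. Hence $\tau_r(v)$ determines its shape. The case $r=0$ is immediate. ∎

A *$t$-fold cover* of $G$ is a graph with a $t$-to-one map onto $G$ that preserves colors and sends the neighbors of each node bijectively to the neighbors of its image. By induction, AC-GNNs and graded modal formulas give each node the same label as its image.

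**Lemma A.3.** *For every $r$, every graph $G=(V,E)$ has an $r$-acyclic $t$-fold cover for some $t$.*

*Proof.* Free groups are residually finite. Hence there is a finite group $\Gamma$ with elements $(g_e)_{e\in E}$ such that no nonempty reduced word in them of length at most $2r+1$ equals the identity. Orient the edges of $G$. On $V\times\Gamma$, join $(u,g)$ to $(v,gg_e)$ for each oriented edge $e=(u,v)$ and each $g\in\Gamma$. This is a $|\Gamma|$-fold cover. A cycle in it yields a reduced word of the same length that equals the identity. ∎

*Proof of Theorem 4.1.* Write $\varphi$ as in Theorem A.1, with all radii at most $r$. To obtain $\psi$, replace each local formula $\chi(x)$ by $\chi'(x)$. Replace each basic local sentence by true if some graph satisfies it, and by false otherwise.

Let $S$ be a disjoint union containing a model of each satisfiable one of these sentences. Basic local sentences remain true when components are added. Thus, for every $r$-acyclic graph $H$ and every $v\in H$,

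$$(H\sqcup S,v)\models\varphi\quad\Longleftrightarrow\quad(H,v)\models\psi.$$

Suppose that $\mathcal A$ and $\psi$ disagree on a fraction $\delta$ of the nodes of a graph $G$. Let $H$ consist of disjoint copies of an $r$-acyclic cover of $G$. Adding $S$ does not affect $\mathcal A$ on $H$, so $\mathcal A$ and $\varphi$ disagree on at least $\delta|H|$ nodes of $H\sqcup S$. Letting the number of copies grow gives $\delta\le\mathrm{err}(\mathcal A,\varphi)$. The triangle inequality gives the second claim. ∎

## B PROOF OF THEOREM 4.2

**The classifier.** The colors are red, white, blue and green. A *couple* consists of two adjacent red nodes, each having no other red neighbor and at least $k-1$ white neighbors of degree one. Membership in a couple is graded modal, and an $n$-node graph has at most $n/(2k)$ couples.

Let $\theta$ be the $\mathrm{FOC}_2$ sentence stating that:

- the edges between blue and green nodes form a perfect matching of these two color classes;
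- in each couple, one member is adjacent to all blue nodes but not all green nodes, and the other to all green nodes but not all blue nodes.

Let $\varphi(x)$ state that $\theta$ holds and $x$ belongs to a couple.

**The network.** Let $P(x)$ mean that $x$ has more blue than green neighbors. Its truth value is the truncated ReLU of the difference of the two counts. The network $\mathcal A$ accepts $x$ if $x$ belongs to a couple, satisfies $P$, and has no red neighbor satisfying $P$. The construction of Barceló et al. (2020, Proposition 4.1) assigns one coordinate to each subformula of a graded modal formula. With one more coordinate for $P$, it realizes $\mathcal A$ as a simple homogeneous AC-GNN.

The network never accepts both members of a couple. If $\theta$ holds, the blue and green classes have equal size, so it accepts exactly one. In either case it makes at most one error per couple and none elsewhere. Thus $\mathrm{err}_n(\mathcal A,\varphi)\le\varepsilon n$.

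**The lower bound.** Let $N\ge1$ bound the counting thresholds in $\psi$, and let $s\ge N$. Build a graph $G$ with $2N$ blue and $2N$ green nodes, perfectly matched, and divide each of these classes into two halves. For each $i\in\{1,2\}$, add $s$ couples $\{x,y\}$. Join $x$ to all blue nodes and the $i$th green half, and $y$ to all green nodes and the $i$th blue half. Give each red node exactly $k-1$ white leaves.

Nodes of equal color have equal numbers of neighbors of each color, capped at $N$. By induction on subformulas, $\psi$ is constant on the red nodes of $G$, and it takes the same value on those of $G\sqcup G$. But $\varphi$ holds on all red nodes of $G$ and on none of $G\sqcup G$. So on one of these graphs, $\psi$ errs on all red nodes. They form a fraction $s/(sk+N)$ of the graph, which tends to $2\varepsilon$ as $s$ grows. ∎

## C PROOF OF THEOREM 5.1

Define $\psi$ as in Appendix A, except that a basic local sentence about $s$ nodes satisfying $\chi$ is replaced by $\exists y\,\chi'(y)$.

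Given $G$, let $H$ consist of disjoint copies of an $r$-acyclic cover of $G$, with more copies than any of the numbers $s$. A witness to $\chi$ in one copy gives a witness in every copy, so $\varphi$ and $\psi$ agree on $H$.

The formula $\psi$ gives each node of $H$ the label of its image in $G$. So does any network $\mathcal A$ with scale-invariant readouts: by induction on layers, the multiset read out on $H$ is a multiple of the one read out on $G$. Hence $\mathcal A$ and $\varphi$ disagree on the same fraction of $H$ as $\mathcal A$ and $\psi$ do of $G$. Since $H$ can be arbitrarily large, this fraction is at most $\mathrm{err}(\mathcal A,\varphi)$.

For optimality, note that $G$ and $G\sqcup G$ satisfy the same sentences $\exists y\,\chi(y)$ with $\chi$ graded modal. The lower bound of Appendix B therefore applies to global graded modal formulas. ∎

## D PROOFS OF THEOREMS 5.2, 5.3 AND 5.4

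The three theorems share one construction. We first describe its levels and prove the lower bound for them. We then add a structure that lets formulas and simple networks recognize the levels.

### D.1 Towers

A *tower* in a graph is a sequence $C_0,\dots,C_m$ of disjoint sets of nodes, called *levels*, with two properties. Edges among these nodes join equal or consecutive levels. Each of these nodes $v$ has exactly one neighbor $\bar v$ on its own level, called its *partner*.

For $v\in C_i$, let $D(v)$ be the set of its neighbors in $C_{i-1}$, with $D(v)=\emptyset$ for $i=0$. We call $v$ *dominant* if $D(\bar v)\subsetneq D(v)$, and *heavy* if $|D(\bar v)|<|D(v)|$. A level is *nested* if each of its pairs of partners has a dominant member. On a nested level, the dominant nodes are exactly the heavy ones.

For $i\ge1$ and $X\subseteq C_{i-1}$, level $i$ *follows* $X$ if each of its pairs has a dominant member $v$ with $D(v)\in\{X,\ C_{i-1}\setminus X\}$. We compare two conditions:

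- $\mathsf F(j)$, for $1\le j\le m$: level $j$ is nested, and every level $i>j$ follows the set of dominant nodes of level $i-1$.
- $\mathsf H(j)$, for $0\le j\le m$: every level $i>j$ follows the set of heavy nodes of level $i-1$.

Our formula will test $\mathsf F$, and our network will test $\mathsf H$.

**Lemma D.1.** *For $1\le j\le m$ we have $\mathsf H(j-1)\Rightarrow\mathsf F(j)\Rightarrow\mathsf H(j)$. The three conditions are equivalent for all but at most one $j$.*

*Proof.* Each of $\mathsf H(j-1)$ and $\mathsf F(j)$ implies that all levels $i\ge j$ are nested. Heavy and dominant nodes then coincide on these levels, which gives both implications. Since $\mathsf H$ is monotone in $j$, it changes value at most once. ∎

### D.2 Removing the certificates one at a time

A *frame of height $m$* specifies everything about a graph with a tower $C_0,\dots,C_m$ except the tower's nodes and internal edges. It consists of a graph of *frame nodes*, a color for each level, and, for each frame node, a set of levels. A frame node is adjacent to all nodes of those levels and to no other tower nodes.

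**Lemma D.2.** *For each $q\ge1$ there is a number $M$ with the following property. Every frame of height $m\ge1$ has two completions $G^+$ and $G^-$, on the same set of $n$ nodes and with $M$ nodes per level, such that:*

1. *$\mathsf F(j)$ holds in $G^+$ and fails in $G^-$ for all $1\le j\le m$;*
2. *for every logical classifier $\psi$ of rank at most $q$ and every ACR-GNN $\mathcal B$, at most $2m\cdot\mathrm{err}_n(\mathcal B,\psi)$ frame nodes receive different labels from $\psi$ in $G^+$ and $G^-$.*

*Proof.* Let $K=8q$, let $N$ be a large number depending only on $q$, and put $M=16NK$. Each level is a copy of

$$C=\{0,1\}^4\times\{1,\dots,N\}\times\{1,\dots,K\}.$$

We call the first four coordinates $s,b,\sigma,\beta$. Partners differ only in $s$. A *chunk* is a set of $K$ elements obtained by fixing all coordinates but the last.

**Blocks.** A *block* is a relation on $C$ that specifies the edges between two consecutive levels, with the lower endpoint written first. The block $Z$ is defined by

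$$(u,v)\in Z\iff s(u)=\sigma(v)\ \text{ and }\ \big(s(v)=1\text{ or }b(u)=\beta(v)\big).$$

We choose three further blocks $U_0,U_1,W$ at random. For each of them and each ordered pair of chunks, independently, take a uniformly random $d$-regular bipartite graph between the two chunks. In $U_0$ and $U_1$ we use $d=K/2$. In $W$ we use $d=K/2$ if the upper chunk has $s=1$, and $d=K/4$ otherwise.

We need the following extension property, in the style of Fagin (1976).

$(\star)$ Let $Q,Q'$ be two different blocks among $U_0,U_1,W$. Let $X^-,X,X^+\subseteq C$ each have at most $2q$ elements. Prescribe a bit, and sets $Y_i^-\subseteq X^-$ and $Y_i^+\subseteq X^+$ for $i=0,1$. Then there are partners $v_0,v_1\notin X$, with $s(v_i)=i$ and with the prescribed bit as coordinate $b$, such that

$$\{u\in X^-:(u,v_i)\in Q\}=Y_i^-,\qquad \{w\in X^+:(v_i,w)\in Q'\}=Y_i^+\qquad(i=0,1).$$

Fix one such demand. The neighbors of a given node in a given chunk form a uniformly random $d$-subset. As $2q\le d\le K-2q$, any prescribed adjacencies to at most $2q$ nodes of the chunk have probability at least $2^{-K}$.

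Consider the candidates $v_i=(i,b,0,0,c,1)$ for $c=1,\dots,N$. For each $c$, the demand involves at most $8q$ independent bipartite graphs, so its adjacency conditions hold with probability at least $p=2^{-8qK}$. Different values of $c$ involve different bipartite graphs, and at least $N-2q$ candidate pairs avoid $X$. The demand therefore fails with probability at most $(1-p)^{N-2q}$. The number of demands is polynomial in $N$. For large $N$ we can thus fix blocks satisfying $(\star)$.

**The graphs.** For $0\le t\le m$, let $G_t$ be the completion in which the block between levels $i-1$ and $i$ is $U_{i\bmod2}$ for $i\le t$, and $Z$ for $i>t$. For $t<m$, let $G_t'$ be $G_t$ with the block between levels $t$ and $t+1$ replaced by $W$. Put $G^+=G_0$ and $G^-=G_m$.

In $G_0$, the dominant nodes of each level $i\ge1$ are those with $s=1$, and such a node $v$ has $D(v)=\{u:s(u)=\sigma(v)\}$. So every $\mathsf F(j)$ holds. In $G_m$, all sets $D(v)$ above level 0 have size $M/2$, so no level is nested. This proves item 1.

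**Claim 1.** *Every ACR-GNN gives each node the same label in $G_t$ and $G_t'$.*

Partition the nodes into classes as follows. Each frame node is a class, and so is each level $i\le t$. Level $t+1$ is split by $s$, and each higher level by $(s,\sigma)$. We check that the number of neighbors a node has in a given class depends only on its own class, and is the same in both graphs. This is clear for edges at frame nodes, for partner edges, and for the blocks $U_0,U_1$. Two cases remain.

- *Between levels $t$ and $t+1$.* Under both $Z$ and $W$, an upper node sees half of level $t$ if it has $s=1$, and a quarter otherwise. A lower node sees half of the class $s=1$ and a quarter of the class $s=0$.
- *Between higher levels.* A lower and an upper class have no edges between them unless $s$ on the lower class equals $\sigma$ on the upper class. In that case they are completely joined if the upper class has $s=1$. If it has $s=0$, each node sees half of the other class, because $b$ and $\beta$ are balanced in every class.

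By induction on layers, feature vectors depend only on the class and agree in the two graphs. The induction also covers readouts, since the classes have the same sizes in both graphs.

**Claim 2.** *Each frame node satisfies the same formulas of rank at most $q$ in $G_t'$ and $G_{t+1}$.*

Call levels $0,\dots,t+1$ the *lower part*. Outside it, Duplicator answers each node by itself. Inside it, she maintains a partial isomorphism between sets closed under partners, preserving partners, levels and the coordinates $s,b$.

Suppose Spoiler plays a new node on level $i$ of the lower part of one graph. Duplicator applies $(\star)$ in the other graph to match this node and its partner. She takes $Q,Q'$ to be the blocks below and above level $i$, and $X^-,X,X^+$ to be the nodes already matched on levels $i-1,i,i+1$. Consecutive blocks of the lower part are different, as $(\star)$ requires. For $i=0$ or $i=t+1$, she takes $X^-$ or $X^+$ to be empty, respectively, and uses any other random block on that side. At most $2q$ nodes of the lower part are ever matched.

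Whether a lower node is adjacent to a given outside node depends only on its level and its coordinates $s,b$. The maintained map and the identity on the outside therefore form a partial isomorphism, which proves the claim.

By Claim 1, $\psi$ can change between $G_t$ and $G_t'$ only at nodes where it disagrees with $\mathcal B$ in one of these graphs. There are at most $2\,\mathrm{err}_n(\mathcal B,\psi)$ such nodes. By Claim 2, it changes at no frame node between $G_t'$ and $G_{t+1}$. Summing over $t<m$ proves item 2. ∎

### D.3 Recognizing the levels

We use fifteen colors. Two are Hub and Leaf. The other thirteen, numbered $1,\dots,13$, are Ruler and, for each subscript $\rho\in\mathbb Z/3\mathbb Z$, the colors $\mathrm{Marker}_\rho$, $\mathrm{Tower}_\rho$, $\mathrm{Early}_\rho$ and $\mathrm{Late}_\rho$. Early and late nodes are called *outputs*. Markers will name the levels and rulers will order them. Hubs and leaves will let a simple network route numbers by color.

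A graph is a *scaffold* if it satisfies the following conditions.

- **(S1)** There are exactly thirteen hubs $h_1,\dots,h_{13}$. The neighbors of $h_c$ are the nodes of color $c$ and exactly $c+1$ leaves. The leaves are exactly the nodes of degree one, and each is adjacent to a hub.
- **(S2)** The markers induce a path $a_0,\dots,a_m$ with $m\ge1$. Marker $a_i$ has subscript $i\bmod3$, and its set $R_i$ of ruler neighbors has size $i$.
- **(S3)** $R_0\subset R_1\subset\dots\subset R_m$.
- **(S4)** Each tower node or output $v$ has exactly one marker neighbor $a_i$, and has the same subscript as $a_i$. We call $\lambda(v)=i$ its *level*.
- **(S5)** Every edge between two tower nodes, or between two outputs, joins equal or consecutive levels.
- **(S6)** Each tower node has exactly one tower neighbor on its level. On each level, the edges between early and late nodes form a perfect matching. Level 0 has no outputs.

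The tower nodes of a scaffold form a tower.

Call a condition *elementary* if it is built from colors, Boolean connectives, and counts of neighbors or of all nodes up to fixed thresholds. Conditions (S1) and (S4) are elementary. Given (S1)–(S5), so is (S6), since subscripts reveal the relative levels of adjacent nodes.

**Lemma D.3.** *There is an FO formula that holds at $x$ exactly when the graph is a scaffold and $x$ is an output satisfying $\mathsf F(\lambda(x))$.*

*Proof.* Conditions (S2) and (S3) together say the following. There are at least two markers, and their ruler sets are distinct and pairwise comparable. One of these sets is empty, and each other one arises from another by adding one ruler. Two markers are adjacent exactly when their sets differ in one ruler. The subscripts start at 0 and increase along the resulting order.

All of this is first order, and so is the order on levels. Hence (S5) and (S6) are first order. Condition $\mathsf F$ uses only this order and inclusions between definable sets. ∎

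**Lemma D.4.** *A simple ACR-GNN with ReLU can decide whether its input is a scaffold and, if it is, compute $\mathsf H(\lambda(x)-1)$ and $\mathsf H(\lambda(x))$ at each output $x$.*

*Proof.* We use integer weights, so all values are integers. Signed values are stored as differences of two coordinates. A fixed number of layers can form affine combinations, absolute values, sums over neighbors and sums over the graph. It can also test $z\ge1$, using $\mathrm{relu}(z)-\mathrm{relu}(z-1)$. In particular, it can evaluate any elementary condition.

The network tests (S1)–(S6) in order and takes the conjunction of the results. Each test therefore needs to be correct only when the earlier conditions hold.

**Routing by color.** Assume (S1). By repeated readouts, every node obtains $B=n^d$, for any fixed $d$. Summing $B$ over neighbors lets it compute

$$w(v)=\mathrm{relu}\big(2B-B\deg(v)\big),$$

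which is $B$ at leaves and 0 elsewhere. Summing $w$ over neighbors twice gives a value $z$, equal to $(c+1)B$ at nodes of color $c$ and to 0 at hubs. Let $y$ be a quantity that is at most $B$ everywhere and nonnegative on color $c$. Then

$$\mathrm{relu}\big(y-w-|z-(c+1)B|\big)$$

equals $y$ on color $c$ and 0 elsewhere.

By restricting in this way before and after a sum over neighbors, we can *send* numbers from one color to another. Each receiver obtains the sum over its neighbors of the sending color. All numbers below are bounded by a fixed power of $n$, and we choose $d$ accordingly.

**Testing (S2).** The network first checks an elementary condition. Each marker of subscript $\rho$ must have no marker neighbor of subscript $\rho$, at most one of subscript $\rho-1$ (its predecessor), and at most one of subscript $\rho+1$ (its successor). Exactly one marker must lack a predecessor, and it must have subscript 0, a successor, and no ruler neighbors.

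Each other marker then checks that it has one more ruler neighbor than its predecessor. This excludes cycles, so these tests are together equivalent to (S2).

**Testing (S3).** Let $f(r)$ be the number of marker neighbors of a ruler $r$. Then

$$\sum_r f(r)^2=\sum_{i,j}|R_i\cap R_j|\ \le\ \sum_{i,j}\min(i,j)=\sum_i i^2,$$

with equality exactly when (S3) holds. To obtain the leftmost sum, send $f$ from rulers to markers and read out. To obtain the rightmost sum, send $|R_i|$ from markers to rulers and read out.

**Testing (S5).** Assume (S1)–(S4). The ruler in $R_k\setminus R_{k-1}$ has $f(r)=m+1-k$. Sending $m+1-f(r)$ from rulers to markers thus gives $i(i+1)/2$ at $a_i$. Hence $a_i$ knows $i$ and $i^2$, and it sends them to its tower nodes and outputs.

Consider two tower colors, or two output colors, with subscripts $\rho$ and $\rho+\delta$, where $\delta\in\{0,1\}$. Condition (S5) holds exactly when, for every such pair,

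$$\sum_{(u,v)}\big(\lambda(v)-\lambda(u)-\delta\big)^2=0,$$

where the sum ranges over adjacent nodes $u,v$ of the first and second color.

Expand the square. A term involving at most one endpoint is obtained by sending its value across the edges and reading out. For $\sum\lambda(u)\lambda(v)$, send $\lambda(u)$ to the second color, then to markers, then to rulers, and read out. The step to rulers multiplies the contribution of $a_i$ by $i$, as required.

**Computing $\mathsf H$.** Assume that the graph is a scaffold. Each tower node computes $|D(v)|$ and sends it to its partner, so it learns whether it is heavy. Marker $a_{i-1}$ counts the heavy and the non-heavy tower nodes of its level, and sends both totals through $a_i$ to level $i$.

Each node $v$ of level $i$ also counts the heavy and non-heavy members of $D(v)$. For each of the two sets, it can then tell whether $D(v)$ equals it or is a proper subset of it. Partners exchange these answers and report to $a_i$. Thus $a_i$ learns whether level $i\ge1$ is *bad*, meaning that it does not follow the heavy nodes of level $i-1$.

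Each ruler counts its marker neighbors with a bad level. Let $T_j$ be the sum of these counts over $R_j$. Then $T_j-T_{j-1}$ is the number of bad levels $i\ge j$. From this number and the status of its own level, $a_j$ determines $\mathsf H(j-1)$ and $\mathsf H(j)$, and sends both to its outputs. ∎

### D.4 Completing the proofs

Let $\Lambda$ be an elementary sentence, to be chosen for each theorem. Both $\varphi$ and $\mathcal A$ reject $x$ unless the graph is a scaffold satisfying $\Lambda$ and $x$ is an output. For an output $x$ on level $j$ of such a graph:

- $\varphi$ accepts $x$ exactly when $\mathsf F(j)$ holds;
- $\mathcal A$ accepts an early $x$ exactly when $\mathsf H(j)$ holds, and a late $x$ exactly when $\mathsf H(j-1)$ holds.

By Lemmas D.3 and D.4, $\varphi$ is a logical classifier and $\mathcal A$ is a simple ACR-GNN. By Lemma D.1 and (S6), the errors of $\mathcal A$ in any graph are confined to half of the outputs of a single level.

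For the lower bounds, take positive integers $p_1\le\dots\le p_m$. Form a frame with markers $a_0,\dots,a_m$, with $m$ rulers, and with hubs and leaves, joined as in (S1)–(S4). Level $j\ge1$ gets $p_j$ early and $p_j$ late outputs, each kind numbered from 1. Join the early and late outputs of equal level and number. Also join each output below level $m$ to the output of the same kind and number on the next level.

The completions $G^+$ and $G^-$ given by Lemma D.2 are scaffolds. They have $p=2\sum_jp_j$ outputs and

$$n=p+(m+1)M+2m+O(1)$$

nodes. If they satisfy $\Lambda$, then $\varphi$ accepts every output in $G^+$ and none in $G^-$. At each output, a classifier $\psi$ must therefore either disagree with $\varphi$ in one of the two graphs or change its own label. For $\psi$ of rank at most $q$ and any ACR-GNN $\mathcal B$, Lemma D.2 gives

$$p\ \le\ 2\,\mathrm{err}_n(\psi,\varphi)+2m\cdot\mathrm{err}_n(\mathcal B,\psi).\tag{1}$$

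In each proof below we fix $\psi$ first, so $M$ is a constant.

*Proof of Theorem 5.2.* Let $\Lambda$ state that every marker other than $a_0$ has exactly $2k$ output neighbors. Then $\mathcal A$ makes at most $k$ errors per graph.

Take all $p_j=k$. If $\mathcal B$ makes at most $k-1$ errors on $\psi$, then (1) gives $\mathrm{err}_n(\psi,\varphi)\ge m$. Since $n=O(m)$, letting $m$ grow gives $\mathrm{err}(\psi,\varphi)>0$. ∎

*Proof of Theorem 5.3.* Let $\Lambda$ state three conditions:

- each output below the top level has exactly one output neighbor on the next level;
- each output has at most one output neighbor on the previous level;
- each level $j\ge1$ has exactly two outputs with no output neighbor on the previous level.

Level $j$ then has $2j$ outputs. Hence $n\ge m(m+1)$, and $\mathcal A$ makes at most $m\le\sqrt n$ errors.

Take $p_j=j$, so that $p=m(m+1)$ and $n=m^2+O(m)$. If $\mathrm{err}_n(\mathcal B,\psi)=o(\sqrt n)$, the last term of (1) is $o(n)$. Dividing by $n$ and letting $m$ grow gives $\mathrm{err}(\psi,\varphi)\ge1/2$. ∎

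*Proof of Theorem 5.4.* Let $\Lambda$ state that there are exactly $m+1$ markers and that, for $1\le j<m$, the edges between the outputs of levels $j$ and $j+1$ form a perfect matching. Levels $1,\dots,m$ then have equally many outputs, so $\mathcal A$ makes at most $n/(2m)$ errors.

Take all $p_j$ equal and let their common value grow. Then $p/n\to1$, and (1) gives

$$1\le2\,\mathrm{err}(\psi,\varphi)+\mathrm{err}(\mathcal B,\psi)/\varepsilon,$$

which is the required inequality. ∎
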